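\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\tp}{^{\rm T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cz}{\mathcal{Z}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\eff}{eff}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{{\bf Remark}}

\begin{document}
\title{Sharp Limits on the Number of Blocks in Communication-Free Subdata Selection with Normal and Lognormal Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In divide-and-conquer subdata selection for linear regression, $N$ independent rows are split into $B$ blocks, which contribute $k$ rows in total without communicating. The divide-and-conquer IBOSS algorithm needs $B\le k/(2p)$ for $p$ covariates, and its guarantee for normal covariates assumes $\log B=o(\log N)$. We determine how far these restrictions can be relaxed by any rule that selects on the covariates and sends at most $k$ rows in expectation. Let $p$ be fixed, $k\to\infty$ and $\log k=o(\log N)$. For normal covariates with unknown parameters, the best D-efficiency relative to the optimal subdata of the undivided data is $(1-e^{-x})/x+o(1)$, where $x=2B(\log N)/N$. Full efficiency is therefore possible if and only if $B=o(N/\log N)$. If the size constraint must also hold under a fixed positive fraction of contamination, full efficiency at the normal law is possible if and only if $\log B=o(\log N)$. For lognormal covariates with unknown parameters and $\log k=o(\sqrt{\log N})$, the IBOSS variance rate is attainable if and only if $B=O\{N/(\log N)^{3/2}\}$. We also solve a finite sample problem exactly: for normal blocks of at least $p+2$ rows, thresholding the within-block leverage maximizes the worst-case smallest eigenvalue of the standardized expected information.
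\end{abstract}

\section{Introduction}

A data set that is too large to analyze can be processed in pieces, or it can be replaced by a small informative subset. For methods of the first kind, a basic question is how many pieces can be used before statistical efficiency is lost; see \cite{SC} for smoothing splines. This paper studies that question when the task of the pieces is to produce the subset.

The information-based optimal subdata selection (IBOSS) method of \cite{WYS} keeps $k$ of $N$ rows by taking the extreme values of each of the $p$ covariates. Later work has come close to the optimal subset. \cite{GS} show that, for a known elliptical distribution, the D-optimal subsampling design thresholds the Mahalanobis distance. \cite{YW} select by leverage, \cite{PW} learn a threshold sequentially, and \cite{Yang} compute nearly optimal subdata for general models. These methods either know the covariate distribution or pool information across the data. Distributed subsampling likewise shares a pilot estimate among the sites \citep{YWAZ}. Composable core-sets for determinant maximization need no communication \citep{IMOR,MV}, but every block contributes rows, so the output grows with the number of blocks.

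\cite{Wang} proposed to run IBOSS separately in $B$ blocks, keeping $k/B$ rows from each. Under a random partition and an eigenvalue condition on the subdata, Theorem~3 of that paper gives sufficient conditions for the slope estimators to keep the IBOSS rate
\begin{equation}\label{eq:rate}
\Var(\hat\beta_j\mid\cz)=O_P\left\{\frac{p}{k(z_{(N)j}-z_{(1)j})^2}\right\},\qquad j=1,\dots,p,
\end{equation}
where $z_{(N)j}-z_{(1)j}$ is the full data range of covariate $j$. For normal covariates and fixed $p$, the conditions are $\log k=o(\log N)$ and $\log B=o(\log N)$. The algorithm itself stops at $B=k/(2p)$, where each block supplies one row per tail. This leaves open whether the limits on $B$ belong to the algorithm or to the problem. When $B$ is much larger than $k$, most blocks must send nothing. Each block then has to judge, from its own $n=N/B$ rows, whether one of them is extreme in a data set that it cannot see.

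We prove bounds for all rules of this kind and give rules that attain them. The answer depends on the class of distributions over which the expected number of rows sent must be at most $k$. For fixed $p$, $k\to\infty$ and $\log k=o(\log N)$, the results are as follows.
\begin{itemize}
\item Over the normal family, full efficiency is possible if and only if $n/\log N\to\infty$. The sufficient block size thus drops from $N^{1-o(1)}$ to just above $\log N$.
\item Over the normal family with any fixed positive fraction of contamination, full efficiency at a normal law is possible if and only if $\log B=o(\log N)$. Here the condition of \cite{Wang} cannot be weakened by any rule.
\item Over the lognormal family, if $\log k=o(\sqrt{\log N})$, the rate \eqref{eq:rate} is attainable if and only if $n$ is at least of order $(\log N)^{3/2}$.
\end{itemize}
The first two statements follow from one formula for the optimal efficiency, valid for all block sizes and contamination levels. In all three, the impossibility holds at every parameter value, and not only in the worst case. For normal covariates we also find an exact finite sample minimax rule for the expected information. We know of no earlier bounds of this type for subdata selection. The closest phenomenon is the loss of constant false alarm rate radar detectors, which is governed by the ratio of the log false alarm probability to the number of reference cells \citep{FJ,Hansen}.

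Section~\ref{sec:frame} defines the class of rules. Section~\ref{sec:main} gives the algorithm and the theorems, and Section~\ref{sec:num} evaluates the finite sample formula. Section~\ref{sec:conc} discusses the scope of the results. The proofs are in Section~\ref{sec:proofs}.

\section{Framework and local selection rules}\label{sec:frame}

Consider the model
\[
y_i=\beta_0+\sum_{j=1}^p z_{ij}\beta_j+\varepsilon_i,\qquad i=1,\dots,N.
\]
The covariate vectors $z_i\in\mathbb R^p$ are independent with common law $F$. The errors are uncorrelated, have mean zero and variance $\sigma^2$, and are independent of the covariates. The rows are stored in $B$ blocks of size $n=N/B\ge2$. Since the rows are identically distributed, this corresponds to a random partition. Fix an integer $1\le k<N$ and put
\[
L=\log(N/k).
\]

A \emph{local rule} sends the rows $S=\{i:\delta_i=1\}$. Here $\delta_i\in\{0,1\}$ is a measurable function of the covariates in the block containing $i$ and of a random seed. The seed is independent of the data and may be shared by all blocks. The functions may differ between rows and may depend on $N$, $n$, $k$ and $p$. The rule has \emph{budget $k$ on a class} $\mathcal F$ if
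\[
\E_F|S|\le k\qquad\text{for every }F\in\mathcal F.
\]
Divide-and-conquer IBOSS (with $k/(2pB)$ an integer) and uniform Poisson subsampling have budget $k$ on every class.

The final subdata is a set $D\subseteq S$ with $|D|\le k$, chosen in any way that does not use the responses. Let $C_D=\sum_{i\in D}(z_i-\bar z_D)(z_i-\bar z_D)\tp$, and let $\cz$ denote the covariates and all randomization. The least squares estimator $\hat\beta=(\hat\beta_1,\dots,\hat\beta_p)\tp$ based on $D$ has $\Var(\hat\beta\mid\cz)=\sigma^2C_D^{-1}$. We regard the variances as infinite if $C_D$ is singular.

All normal laws below are nonsingular. For $F=N(\mu,\Sigma)$, write $\Sigma=AA\tp$ with $A$ lower triangular with positive diagonal, and put $\xi_i=A^{-1}(z_i-\mu)$. The standardized information matrices of the subdata and of the rows sent satisfy
\begin{equation}\label{eq:MJ}
M_D:=\frac1kA^{-1}C_D(A^{-1})\tp\ \preceq\ J:=\frac1k\sum_{i\in S}\xi_i\xi_i\tp .
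\end{equation}
Uniform Poisson subsampling has $\E J=I$. We compare $D$ with the best subdata of the undivided data through
\[
\eff(D)=\frac{\Phi(M_D)}{\max\{\Phi(M_{D'}):D'\subseteq\{1,\dots,N\},\ |D'|=k\}}\le1 .
\]
The D-efficiency for the slopes corresponds to $\Phi(M)=(\det M)^{1/p}$. The results also hold for the standardized A- and E-criteria, $\Phi(M)=p/\tr(M^{-1})$ and $\Phi(M)=\lambda_{\min}(M)$.

For $0\le\eta\le1$, let $\cN_\eta$ be the class of all mixtures
\[
(1-\eta')N(\mu,\Sigma_0)+\eta'N(\mu,\Sigma_1),\qquad 0\le\eta'\le\eta .
\]
Thus $\cN_0$ is the normal family. A budget on $\cN_\eta$ protects against a flood of rows when the normal model is slightly wrong. With the convention $1/0=\infty$, define
\begin{equation}\label{eq:tau}
\ell=\min\{L,\ \log\max(n,1/\eta)\},\qquad \tau=n\,(1-e^{-2\ell/n}).
\end{equation}

\section{Divide-and-conquer selection with small blocks}\label{sec:main}

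Suppose $n\ge p+2$. For a block with mean $\bar z$ and scatter matrix $W=\sum_i(z_i-\bar z)(z_i-\bar z)\tp$, define the leverages
\[
H_i=\frac{n}{n-1}(z_i-\bar z)\tp W^{-1}(z_i-\bar z),\qquad H^*=\max_iH_i .
\]
Their joint law is the same for all normal $F$, and each $H_i$ has the $\mathrm{Beta}\{p/2,(n-p-1)/2\}$ distribution \citep{Wilks}. Algorithm~\ref{alg} lets a block send at most one row.

\begin{algorithm}
\caption{Selection from small blocks ($B\ge k$, $n\ge p+2$)}\label{alg}
\begin{algorithmic}
\STATE {\bf Input:} $B$ blocks of size $n$, budget $k$, contamination level $\eta$
\STATE {\bf Output:} subdata $D$
\STATE $\theta=\min(1,n\ell e^{-\ell})$, \quad $\gamma=k/\{B\min(1,\theta+n\eta)\}$
\STATE choose $q$ with $\Prob(H^*>q)=\theta$ for a normal block ($q=0$ if $\theta=1$)
\FOR{each block, independently}
\IF{$H^*>q$}
\STATE with probability $\gamma$, send the row with the largest $H_i$
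\ENDIF
\ENDFOR
\RETURN the rows sent, or a uniformly random $k$ of them if there are more than $k$
\end{algorithmic}
\end{algorithm}

\begin{remark}\label{rem:few}
If $B<k$, put $n'=\lfloor N/(2k)\rfloor$ and suppose $n'\ge p+2$. The blocks contain at least $B\lfloor n/n'\rfloor\ge N/(2n')\ge k$ disjoint sub-blocks of size $n'$. In this case Algorithm~\ref{alg} is understood to run on $k$ of these sub-blocks. Then $\theta=\gamma=1$, and each sub-block sends its row of largest leverage.
\end{remark}

\begin{remark}
The threshold $q$ depends only on $(n,p,\theta)$ and can be tabulated in advance. The leverages cost $O(Np^2)$ operations in total, compared with $O(Np)$ for IBOSS. The number of rows sent is binomial, so the surplus over $k$ is $O_P(\sqrt k)$ whenever the budget holds.
\end{remark}

\subsection{Theoretical properties}

The first result is exact for all $N$, $n$, $k$ and $p$. It identifies the largest factor by which a local rule can be guaranteed to improve on the expected information of uniform subsampling, in all directions at once.

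\begin{theorem}\label{thm:exact}
Let $n\ge p+2$ and $H\sim\mathrm{Beta}\{p/2,(n-p-1)/2\}$. Define $q_0$ by $\Prob(H>q_0)=k/N$, and put
\begin{equation}\label{eq:g}
g=\frac1n+\frac{(n-1)^2}{np}\,\E(H\mid H>q_0).
\end{equation}
Every local rule with budget $k$ on $\cN_0$ satisfies
\[
\inf_{F\in\cN_0}\lambda_{\min}(\E_FJ)\le g .
\]
The rule that sends all rows with $H_i>q_0$ has $\E_F|S|=k$ and $\E_FJ=gI$ for every $F\in\cN_0$. If $2\le n\le p+1$, the bound holds with $g=1$ and is attained by uniform Poisson subsampling.
\end{theorem}

\begin{remark}
The full affine group is not amenable for $p\ge2$, so invariance alone does not justify the use of leverage. We apply the Hunt--Stein argument to the triangular group and then find weights for which leverage is optimal, a strategy that goes back to \cite{GKS}. The criterion matters. Let $(u_{ij})$ be the orthonormal factor in the QR decomposition of the centered block. The same proof with equal weights shows that $\inf_F\tr\E_FJ$ is maximized by thresholding $\sum_j(n+p-2j)u_{ij}^2$. These are the constants that appear in the covariance estimator of \cite{JS}.
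\end{remark}

A minimax bound leaves open that a rule might do much better at some parameter values. The next bound holds at every normal law, even for a rule designed with that law in mind. It also covers contamination.

\begin{theorem}\label{thm:point}
Let a local rule have budget $k$ on $\cN_\eta$. For every normal $F$ and every $0<a\le1/2$,
\[
\E_F\tr J\le\frac{\tau+6}{(1-a)^3}+\frac{4p}{a}\log\frac9a .
\]
\end{theorem}

The best $k$ rows of the full data have squared Mahalanobis distance about $2L$. By Theorem~\ref{thm:point}, a local rule reaches at most about $\tau\le\min(n,2\ell)$ on average, when $p$ is fixed and $\tau$ is large. The constant is sharp.

\begin{theorem}\label{thm:eff}
Let $p$ be fixed, $k\to\infty$ and $N/k\to\infty$. Let $n$ and $\eta$ vary arbitrarily with $N$, and let $F=N(\mu,\Sigma)$ be any fixed normal law. Put
\begin{equation}\label{eq:eff}
\mathcal E_N=\frac{\tau}{2L}=\frac{\ell}{L}\cdot\frac{1-e^{-x}}{x},\qquad x=\frac{2\ell}{n}.
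\end{equation}
\begin{enumerate}
\item[(i)] Every sequence of local rules with budget $k$ on $\cN_\eta$ has $\E_F\eff(D)\le\mathcal E_N+o(1)$.
\item[(ii)] If $n\to\infty$, then Algorithm~\ref{alg} has budget $k$ on $\cN_\eta$ and satisfies
\[
\eff(D)=\mathcal E_N+o_P(1),\qquad
\Var(\hat\beta\mid\cz)=\frac{p\sigma^2}{k\tau}\{\Sigma^{-1}+o_P(1)\}.
\]
\end{enumerate}
\end{theorem}

If $n$ is bounded then $\mathcal E_N\to0$, so \eqref{eq:eff} is the optimal efficiency in that case too. The factor $\ell/L$ is the cost of guarding the budget against contamination. The factor $(1-e^{-x})/x$ is the cost of learning the covariate distribution inside a block.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:eff}, let $\log k=o(\log N)$ and let $\eta$ be fixed. The following conditions are necessary and sufficient for some sequence of local rules with budget $k$ on $\cN_\eta$ to achieve the stated goal at $F$.
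\begin{center}
\begin{tabular}{|l|cc|}
\hline
 & $\eff(D)\to1$ in probability & the rate \eqref{eq:rate}\\
\hline
$\eta=0$ & $B=o(N/\log N)$ & $B=O(N/\log N)$\\
$\eta>0$ & $\log B=o(\log N)$ & $\limsup\,(\log B/\log N)<1$\\
\hline
\end{tabular}
\end{center}
\end{corollary}

Very little contamination is needed to bring back the condition of \cite{Wang}. By \eqref{eq:eff}, full efficiency requires $\log B=o(\log N)$ even if $\eta=N^{-c}$ for a fixed $c\in(0,1)$. For that $\eta$, all block sizes with $n/\log N\to\infty$ and $n\le N^c$ have limiting optimal efficiency $c$.

\begin{remark}
The contamination argument does not use normality. Suppose that a rule has budget $k$ on the class of all distributions. Applying \eqref{eq:plant} below with $G_0=F$, $G_1=F(\cdot\mid\mathcal A)$ and $\eta'=1/n$ gives
\[
\E_F\,\#\{i\in S:z_i\in\mathcal A\}\le e\,nk\,F(\mathcal A)
\]
for every $F$ and every measurable set $\mathcal A$. However many blocks there are, such a rule finds on average no more rows of any kind than $ek$ blocks contain. The device behind the factor $e$ is used by \cite{Vovk} to compare prediction under independence and under exchangeability.
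\end{remark}

The critical block size depends on the tails. We show this for lognormal covariates, the second distribution in the simulations of \cite{Wang}. Here the vector of coordinatewise logarithms of $z_i$ is $N(\mu,\Sigma)$, with $\mu$ and $\Sigma$ unknown.

\begin{theorem}\label{thm:log}
Let $p$ be fixed, $k\to\infty$ and $\log k=o(\sqrt{\log N})$. Consider local rules with budget $k$ on the lognormal family.
\begin{enumerate}
\item[(i)] If $n=o\{(\log N)^{3/2}\}$, then for every sequence of such rules, every fixed lognormal law and every $j$,
\[
k(z_{(N)j}-z_{(1)j})^2\,\Var(\hat\beta_j\mid\cz)\to\infty\quad\text{in probability}.
\]
\item[(ii)] If $n\ge c(\log N)^{3/2}$ for a constant $c>0$, then one sequence of such rules attains \eqref{eq:rate} at every fixed lognormal law.
\end{enumerate}
\end{theorem}

\section{Numerical illustration}\label{sec:num}

For $p=2$ we have $\Prob(H>h)=(1-h)^{(n-3)/2}$, and \eqref{eq:g} becomes
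\[
g=\frac1n+\frac{(n-1)^2}{2n}\left\{1-\frac{n-3}{n-1}\left(\frac kN\right)^{2/(n-3)}\right\}.
\]
With $\mu$ and $\Sigma$ known, the optimal rule sends the rows with $\|\xi_i\|^2>2L$ and has $\E J=(1+L)I$. Table~\ref{tab} compares the two for $N=10^6$ and $k=2000$, where $1+L\approx7.21$. The entries are evaluations of the formula; no simulation is involved.

For these values of $p$ and $k$, divide-and-conquer IBOSS allows at most $500$ blocks. With $10{,}000$ blocks, the rule of Theorem~\ref{thm:exact} retains $94\%$ of the expected information available with known parameters. With $100{,}000$ blocks, no local rule can guarantee more than about one half.

\begin{table}[ht]
\centering
\caption{Exact minimax gain $g$ over uniform subsampling for normal covariates, with $N=10^6$, $k=2000$ and $p=2$.}\label{tab}
\begin{tabular}{|c|cccccc|}
\hline
$B$ & 2{,}000 & 10{,}000 & 20{,}000 & 50{,}000 & 100{,}000 & 200{,}000\\
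$n$ & 500 & 100 & 50 & 20 & 10 & 5\\
\hline
$g$ & 7.13 & 6.77 & 6.35 & 5.19 & 3.62 & 1.80\\
$g/(1+L)$ & 0.99 & 0.94 & 0.88 & 0.72 & 0.50 & 0.25\\
\hline
\end{tabular}
\end{table}

\section{Concluding remarks}\label{sec:conc}

The number of blocks that subdata selection can afford depends on what is known about the covariates. In the regimes studied here, a normal or lognormal model lets a block of polylogarithmic size recognize rows that are extreme in the full data. If the budget must survive a fixed amount of contamination, full efficiency at a normal law needs blocks of size $N^{1-o(1)}$.

The bounds concern rules that ignore the responses and pass no information between blocks. They do not apply to a machine that carries a threshold from one block to the next. Theorems~\ref{thm:exact} and~\ref{thm:point} hold for every $p$, but the matching asymptotic results assume that $p$ is fixed. The optimal efficiency for growing $p$, and the critical block size for polynomial tails, are not determined here.

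\section{Proofs}\label{sec:proofs}

We use the Bartlett decomposition \citep[Chapter 3]{Muirhead}. Let $n\ge p+1$ and let $\Xi$ be an $n\times p$ matrix with independent $N(0,I)$ rows $\xi_i\tp$. Write $\Xi-\mathbf 1\bar\xi\tp=UR$, where $U$ has orthonormal columns and $R$ is upper triangular with positive diagonal. Then $\bar\xi$, $U$ and $R$ are independent, and $U$ is uniform on the orthonormal $p$-frames orthogonal to $\mathbf 1$. The entries of $R$ are independent, with $R_{jj}^2\sim\chi^2_{n-j}$ and $R_{lj}\sim N(0,1)$ for $l<j$. If $u_i\tp$ is row $i$ of $U$, then
\begin{equation}\label{eq:bart}
\xi_i=\bar\xi+R\tp u_i,\qquad H_i=\frac{n}{n-1}\|u_i\|^2 .
\end{equation}

For $n\ge3$, the variable $nu_{i1}^2/(n-1)\le H_i$ has the $\mathrm{Beta}\{1/2,(n-2)/2\}$ distribution. Its density at $y$ is at least $(1-y)^{(n-4)/2}/4$, because the normalizing beta function is at most $\pi$. Hence
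\begin{equation}\label{eq:beta}
\Prob(H^*>h)\ge\frac{(1-h)^{n/2}}{2n},\qquad 0\le h\le1 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:exact}}
\begin{proof}
Let $n\ge p+2$ and $\kappa=(n-1)^2/(np)$. The threshold rule clearly has $\E|S|=k$. Since $u_i$ is spherically symmetric,
\[
\E(u_iu_i\tp;H_i>q_0)=\frac{n-1}{np}\,\E(H;H>q_0)\,I .
\]
With \eqref{eq:bart}, $\E\bar\xi\bar\xi\tp=I/n$ and $\E R\tp R=(n-1)I$, this gives $\E(\xi_i\xi_i\tp;H_i>q_0)=(k/N)gI$. Thus $\E J=gI$.

For the upper bound, note that \eqref{eq:bart} gives
\begin{equation}\label{eq:diag}
\E(\xi_{ij}^2\mid U)=\frac1n+(n-j)u_{ij}^2+\sum_{l<j}u_{il}^2 .
\end{equation}
Define
\[
Q(\xi_i)=\sum_{j=1}^pc_j\xi_{ij}^2,\qquad
c_j=\frac{(n-1)(n-p-1)}{p}\left(\frac1{n-j-1}-\frac1{n-j}\right)>0 .
\]
By telescoping, $\sum_jc_j=1$ and $(n-l)c_l+\sum_{j>l}c_j=(n-1)/p$ for every $l$. Therefore
\begin{equation}\label{eq:Q}
\E\{Q(\xi_i)\mid U\}=1/n+\kappa H_i .
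\end{equation}

Suppose that a rule with budget $k$ has $\E_FJ\succeq g'I$ for all normal $F$. Let $\mathcal G$ be the group of maps $z\mapsto\mu+Az$, with $A$ lower triangular with positive diagonal, acting on each row of a block. Identify each index $i$ with its position in its block. Let $\mathcal K$ be the set of $(\phi_1,\dots,\phi_N)\in L^\infty(\mathbb R^{n\times p})^N$ with $0\le\phi_i\le1$ such that, for all $\psi\in\mathcal G$,
\[
\sum_i\E\phi_i(\psi\Xi)\le k,\qquad \sum_i\E\{\phi_i(\psi\Xi)Q(\xi_i)\}\ge kg' .
\]
Averaging the $\delta_i$ over the seed gives an element of $\mathcal K$. The set $\mathcal K$ is convex. It is weak-$*$ compact, since each constraint integrates the $\phi_i$ against integrable functions. The maps $\phi\mapsto\phi\circ\psi$ are linear and weak-$*$ continuous, and they preserve $\mathcal K$.

A solvable group of continuous affine maps of a nonempty compact convex set in a locally convex space has a common fixed point \citep{Day}. As $\mathcal G$ is solvable, some $\phi\in\mathcal K$ satisfies $\phi\circ\psi=\phi$ almost everywhere, for each $\psi$. The matrix $U$ is also invariant under $\mathcal G$, and $\mathcal G$ is transitive on the normal family. So $(\phi_i,U)$ is ancillary. By Basu's theorem it is independent of the complete sufficient statistic $(\bar\xi,R)$. Using \eqref{eq:Q} and $\phi_i\cdot(H_i-q_0)\le(H_i-q_0)_+$, we get
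\[
kg'\le\sum_i\E\{\phi_i\cdot(1/n+\kappa H_i)\}
\le k(1/n+\kappa q_0)+\kappa N\,\E(H-q_0)_+=kg .
\]

If $2\le n\le p+1$, restrict attention to laws in which the last $p-n+1$ covariates are standard normal and independent of everything else, and treat them as part of the seed. This reduces the problem to $p=n-1$, where $\|u_i\|^2=1-1/n$. With $Q(\xi_i)=\xi_{ip}^2$, equation \eqref{eq:diag} gives $\E\{Q(\xi_i)\mid U\}=1$. The same argument yields $g'\le1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:point}}

The main step is an exponential moment bound for the rows sent. It combines two changes of measure so that the other rows of the block cancel.

\begin{lemma}\label{lem}
Let a local rule have budget $k$ on $\cN_\eta$. Let $F$ be normal, let $w$ be a unit vector, and let $a,b\in(0,1)$. Put
\[
s=e^{2(\ell+1)/(n-1)}-1,\qquad \rho=\frac{a(s+b)}{s+a},\qquad
t=\frac{1}{s+b}\left(\frac{ns}{a}\log\frac1{1-a}+\log\frac1{1-b}\right).
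\]
Then
\[
\E_F\sum_{i\in S}e^{\rho(w\tp\xi_i)^2/2}\le ke^{\rho t/2}.
\]
If $\eta=0$, this remains true with $\ell=L$ and with $n$ replaced by any integer $n'\ge n$.
\end{lemma}

\begin{proof}
Let $X_i=(w\tp\xi_i)^2$, and let $T_i$ be the sum of $X_l$ over the other rows in the block of $i$. For $c<1$, let $F_c$ have density $(1-c)^{1/2}e^{c(w\tp\xi)^2/2}$ with respect to $F$. This is a normal law with the same mean as $F$. Because $\delta_i$ depends only on its own block and the seed, the budget at $F_a$ reads
\begin{equation}\label{eq:one}
\sum_i\E_F\{\delta_ie^{a(X_i+T_i)/2}\}\le k(1-a)^{-n/2}.
\end{equation}

For two laws $G_0$ and $G_1$, let $P_i$ be the probability that row $i$ is sent when it is drawn from $G_1$ and the rest of its block is drawn from $G_0$. Suppose the budget holds at $(1-\eta')G_0+\eta'G_1$, where $0<\eta'\le1/n$. Under this mixture, row $i$ is the only row of its block drawn from $G_1$ with probability $\eta'(1-\eta')^{n-1}\ge\eta'/e$. Hence
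\begin{equation}\label{eq:plant}
\sum_iP_i\le ek/\eta' .
\end{equation}
Take $G_0=F_{-s}$ and $G_1=F_b$. If $\eta>0$, then \eqref{eq:plant} applies with $\eta'=\min(\eta,1/n)$. In all cases $\sum_iP_i\le N=ke^L$. Together these give $\sum_iP_i\le ke^{\ell+1}$. On the other hand,
\[
P_i=(1-b)^{1/2}(1+s)^{(n-1)/2}\,\E_F\{\delta_ie^{(bX_i-sT_i)/2}\},
\]
and $(1+s)^{(n-1)/2}=e^{\ell+1}$. Thus
\begin{equation}\label{eq:two}
\sum_i\E_F\{\delta_ie^{(bX_i-sT_i)/2}\}\le k(1-b)^{-1/2}.
\end{equation}
Apply H\"older's inequality to \eqref{eq:one} and \eqref{eq:two} with weights $s/(s+a)$ and $a/(s+a)$. The terms in $T_i$ cancel, leaving
\[
\sum_i\E_F(\delta_ie^{\rho X_i/2})\le k(1-a)^{-ns/\{2(s+a)\}}(1-b)^{-a/\{2(s+a)\}}=ke^{\rho t/2}.
\]

For the last assertion, append to each block $n'-n$ independent rows that the rule ignores. Include them in $T_i$, and let $i$ still range over the $N$ original rows. The argument is unchanged.
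\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:point}]
Take $b=1-a$ in Lemma~\ref{lem}, so that $\rho\ge a$. The measure $\nu(f)=k^{-1}\E_F\sum_{i\in S}f(\xi_i)$ has mass at most one. By H\"older's inequality, $\nu(e^{a(w\tp\xi)^2/2})\le e^{at/2}$ for every unit vector $w$.

The function $1-e^{-y}$ is concave, vanishes at zero and is $1$-Lipschitz for $y\ge0$. Together with $\tau\le n$, this gives
\[
\frac{ns}{1+s}=n\{1-e^{-2(\ell+1)/(n-1)}\}\le\frac{n}{n-1}(\tau+2)\le\tau+6 .
\]
Also $-\log(1-a)\le a/(1-a)$ and $s+b\ge(1-a)(1+s)\ge1/2$. Therefore
\begin{equation}\label{eq:t}
t\le\frac{\tau+6}{(1-a)^2}+2\log\frac1a .
\end{equation}

The unit sphere has a $\sqrt a$-net with at most $(1+2/\sqrt a)^p\le(9/a)^{p/2}$ points. For each $\xi$, some net point $w$ has $(w\tp\xi)^2\ge(1-a/2)^2\|\xi\|^2\ge(1-a)\|\xi\|^2$. With $Y=a(1-a)\|\xi\|^2/2$, it follows that
\[
\nu(e^Y)\le K:=(9/a)^{p/2}e^{at/2}.
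\]
Since $Y\le\log K-1+e^Y/K$ and $\log K\ge1$, we have $\nu(Y)\le\log K$. That is,
\[
\E_F\tr J\le\frac{t}{1-a}+\frac{p\log(9/a)}{a(1-a)} .
\]
Now use \eqref{eq:t}, $1-a\ge1/2$ and $4\log(1/a)\le(2p/a)\log(9/a)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:eff} and Corollary~\ref{cor}}
\begin{proof}
In Steps 1--3 we analyze Algorithm~\ref{alg} when $B\ge k$ and $n\to\infty$. Then $\ell\ge\log n>1$, and both $\ell$ and $\tau$ tend to infinity.

\emph{Step 1: the budget.} We have $\theta\ge\min(1,ne^{-L})=k/B$, so $\gamma\le1$. Under a law in $\cN_\eta$, a block contains a contaminated row with probability at most $n\eta$, and otherwise it is a normal sample. It therefore sends a row with probability at most $\gamma\min(1,\theta+n\eta)=k/B$.

Under a normal law, $|S|$ is binomial with mean $B\gamma\theta$. This equals $k$ if $\theta=1$. If $\theta<1$, then $\ell>\log n$, so \eqref{eq:tau} forces $\eta\le e^{-\ell}$ and $n\eta\le\theta/\ell$. In both cases $k\ell/(\ell+1)\le\E|S|\le k$. Hence $|D|/k\to1$ in probability.

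\emph{Step 2: the leverage of a sent row.} Fix $c\in(0,1)$ and let $h=1-e^{-2(1-c)\ell/n}$. We claim that
\begin{equation}\label{eq:claim}
\liminf\,\Prob(H^*>h)/\theta\ge1 .
\end{equation}
By passing to subsequences it suffices to treat two cases. If $\ell\ge\sqrt n$, then \eqref{eq:beta} bounds the ratio below by $e^{c\ell}/(2n^2\ell)\ge e^{c\ell}/(2\ell^5)\to\infty$.

Suppose $\ell<\sqrt n$, so that $\theta\ge e^{-\sqrt n}$. Outside an event whose probability is exponentially small in $n$, and hence $o(\theta)$, the first coordinates in the block have mean at most $1$ in absolute value and sum of squares at most $(1+c)n$. We have $nh\le2(1-c)\ell$ and $H_i\ge u_{i1}^2$. So, outside that event, $H^*>h$ as soon as
\[
\xi_{i1}>1+\sqrt{2(1-c^2)\ell}\quad\text{for some }i .
\]
For large $\ell$, each row satisfies this independently with probability at least $e^{-(1-c^2/2)\ell}$. With $y=ne^{-(1-c^2/2)\ell}$ and $1-e^{-y}\ge y/(1+y)$, we obtain
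\[
\frac{\Prob(H^*>h)}{\theta}\ge\frac{1}{\theta/y+\theta}-o(1).
\]
As $\theta\le1$ and $\theta/y\le\ell e^{-c^2\ell/2}\to0$, this proves \eqref{eq:claim}. Consequently,
\[
\Prob(H^*>h\mid H^*>q)=\min\{1,\Prob(H^*>h)/\theta\}\to1 .
\]
By concavity, $nh\ge(1-c)\tau$. Since $c$ is arbitrary, $nH^*/\tau\ge1-o_P(1)$ given that the block sends a row.

\emph{Step 3: the information.} Let $\xi^*$ have the law of the standardized row sent by a block, given that it sends one. The decision depends only on $U$ and the seed, so the conditioning does not change the law of $(\bar\xi,R)$. We have $\bar\xi\to0$ and $R/\sqrt n\to I$ in probability. By \eqref{eq:bart} and Step~2,
\[
Y:=\|\xi^*\|^2/\tau\ge1-o_P(1).
\]
Theorem~\ref{thm:point} and $\E|S|/k\to1$ give $\limsup\E Y\le1$. Therefore
\[
\E|Y-1|=\E Y-1+2\E(1-Y)_+\to0 .
\]
The leverages are rotation invariant, so $v=\xi^*/\|\xi^*\|$ is uniform on the unit sphere. Both $\|\xi^*{\xi^*}\tp/\tau-vv\tp\|$ and $\|\xi^*/\sqrt\tau-v\|$ are at most $|Y-1|$. Given the set of blocks represented in $D$, the rows of $D$ are independent copies of $\xi^*$. The law of large numbers for $v$ and $vv\tp$ now gives
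\begin{equation}\label{eq:M}
M_D=\frac\tau p\{I+o_P(1)\}.
\end{equation}

If $B<k$, apply \eqref{eq:M} to the $k$ sub-blocks of Remark~\ref{rem:few}. They send exactly $k$ rows, and their value of $\tau$ is asymptotic to $2\log n'\sim2L$. The original $\tau$ is also asymptotic to $2L$, because $n>e^L$. So \eqref{eq:M} holds in this case too. It implies the variance formula in (ii).

\emph{Step 4: the optimal subdata.} For $c>0$ and every $D'$ of size $k$,
\[
p\,\Phi(M_{D'})\le\tr M_{D'}\le2(1+c)L+\frac1k\sum_{i=1}^N\{\|\xi_i\|^2-2(1+c)L\}_+ .
\]
The last term has bounded expectation, because $y_+\le2(1+c)e^{y/(2+2c)}$, $\E e^{\|\xi_i\|^2/(2+2c)}<\infty$ and $N/k=e^L$. Conversely, the sub-block construction applied to the undivided data gives $k$ rows with $M_{D'}=(2L/p)\{I+o_P(1)\}$. Hence
\begin{equation}\label{eq:oracle}
\max_{|D'|=k}\Phi(M_{D'})=\frac{2L}{p}\{1+o_P(1)\}.
\end{equation}
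Equations \eqref{eq:M} and \eqref{eq:oracle} complete the proof of (ii).

For an arbitrary rule, combine $\eff(D)\le1$, \eqref{eq:MJ}, \eqref{eq:oracle} and Theorem~\ref{thm:point}. For fixed $a,c\in(0,1/2)$,
\[
\E\eff(D)\le\frac{\E\tr J}{2(1-c)L}+o(1)\le\frac{\mathcal E_N}{(1-c)(1-a)^3}+o(1).
\]
Since $\mathcal E_N\le1$, letting $a,c\to0$ proves (i).

\emph{Step 5: the corollary.} By (i) and (ii), full efficiency is possible if and only if $\mathcal E_N\to1$, that is, $\ell/L\to1$ and $n/L\to\infty$. The squared range of a normal covariate is of order $\log N\sim L$ in probability. If $\liminf\tau/L>0$, then $n\to\infty$ and (ii) gives \eqref{eq:rate}. If $\tau/L\to0$ along a subsequence, then Theorem~\ref{thm:point} gives $C_D=o_P(kL)$ along it, and \eqref{eq:rate} fails. Finally, $\tau$ is within constant factors of $\min(n,\ell)$. Substituting \eqref{eq:tau} and $n=N/B$ gives the four conditions.
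\end{proof}

\subsection{Proof of Theorem~\ref{thm:log}}
\begin{proof}
Put $d_j=\Sigma_{jj}^{1/2}$, $v_{ij}=(\log z_{ij}-\mu_j)/d_j$ and $m_j=\exp(\mu_j+d_j\sqrt{2L})$. The assumption on $k$ gives $\sqrt{2\log N}-\sqrt{2L}\to0$. Both $\max_iv_{ij}$ and $\max_i|v_{ij}|$ therefore equal $\sqrt{2L}+o_P(1)$, and
\begin{equation}\label{eq:range}
(z_{(N)j}-z_{(1)j})/m_j\to1\quad\text{in probability}.
\end{equation}

(i) Apply Lemma~\ref{lem} to the logarithms, with $\eta=0$, $n'=\max(n,\lceil L^{5/4}\rceil)$, and $w$ chosen so that $w\tp\xi_i=v_{ij}$. Let $x=2(L+1)/(n'-1)$, so that $s=e^x-1$. Then $x\to0$, $x\sqrt L\to\infty$ and $n'x=2L+O(1)$. Choose $a=x/2$ and $b=1-1/L$. We have $\rho\to1/3$, and
\[
\frac{s}{s+b}=x\{1-x/2+O(x^2+1/L)\},\qquad \frac1a\log\frac1{1-a}=1+x/4+O(x^2).
\]
It follows that
\[
t=2L\{1-x/4+O(x^2)\}+O(\log L)=2L-\{1/2+o(1)\}Lx .
\]
By Markov's inequality,
\[
\Prob\big(v_{ij}^2>t+\sqrt L\text{ for some }i\in S\big)\le ke^{-\rho\sqrt L/2}\to0 .
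\]
So, with probability tending to one, every sent row has $v_{ij}^2\le2L-Lx/3$, and hence $v_{ij}\le\sqrt{2L}-x\sqrt L/9$. Thus $\max_{i\in S}z_{ij}=o_P(m_j)$. The claim follows from \eqref{eq:range} and
\[
\Var(\hat\beta_j\mid\cz)\ge\frac{\sigma^2}{(C_D)_{jj}}\ge\frac{\sigma^2}{k\max_{i\in S}z_{ij}^2}.
\]

(ii) Cut the blocks into sub-blocks of size $n'=\lfloor c(\log N)^{3/2}\rfloor$. There are at least $N/(2n')$ of them. Assign $\lfloor N/(2pn')\rfloor$ to each covariate. In group $j$, run Algorithm~\ref{alg} on the single variable $\log z_{ij}$, with $\eta=0$ and budget $k'=\lfloor k/p\rfloor$. Let $D$ be the union of the outputs. This rule has budget $k$ on the lognormal family. By Step~1 above, each group contributes $k'\{1+o_P(1)\}$ rows.

In each group, $\ell=L+O(1)$ and $\theta=n'\ell e^{-\ell}$ for large $N$. By \eqref{eq:beta}, $(1-q)^{n'/2}\le2n'\theta$. Using $1-e^{-y}\ge y-y^2/2$, we get
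\[
n'q\ge2L-O(\log L)-O(L^2/n')=2L-O(\sqrt L).
\]
In \eqref{eq:bart} with one covariate, $(\bar\xi,R)$ is independent of the selection and $R/\sqrt{n'}=1+O_P(1/\sqrt{n'})$. Also $L/n'\to0$. So there is a constant $K$ such that a row sent in group $j$ has $|v_{ij}|\ge\sqrt{2L}-K$ with probability tending to one. The sign of $v_{ij}$ is symmetric.

For $l\ne j$, write $v_{il}=r_{jl}v_{ij}+\zeta_{il}$, where $|r_{jl}|<1$ and $\zeta_{il}$ is centered normal with variance at most one. The $\zeta_{il}$ are independent of the $j$th covariate, and hence of the selection in group $j$. All but $o_P(k)$ of the retained rows therefore have $|\zeta_{il}|\le L^{1/4}$ for all $l\neq j$. Moreover, with probability tending to one, all rows have $|v_{ij}|\le\sqrt{2L}+1$.

Rescale the rows as $\tilde z_i=(z_{i1}/m_1,\dots,z_{ip}/m_p)\tp$, and let $\mathbf e_j$ be the $j$th unit vector. With probability tending to one, each group $j$ contributes at least $k'/3$ rows with $\tilde z_i=o(1)$, and at least $k'/3$ rows with
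\[
\tilde z_i=t_i\mathbf e_j+o(1),\qquad e^{-d_jK}\le t_i\le e^{d_j}.
\]
The $o(1)$ terms are uniform over these rows. Within each group, match rows of the two kinds in disjoint pairs $(i,i')$. The scatter matrix of the rescaled subdata is at least
\[
\frac12\sum_{(i,i')}(\tilde z_i-\tilde z_{i'})(\tilde z_i-\tilde z_{i'})\tp\succeq c'kI
\]
for a constant $c'>0$ and large $N$. Hence $\Var(\hat\beta_j\mid\cz)\le\sigma^2/(c'km_j^2)$ for all $j$, with probability tending to one. Together with \eqref{eq:range}, this proves \eqref{eq:rate}.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Day(1961)]{Day} Day, M. M. (1961). Fixed-point theorems for compact convex sets. \emph{Illinois J. Math.} 5, 585--590.
\bibitem[Finn and Johnson(1968)]{FJ} Finn, H. M. and Johnson, R. S. (1968). Adaptive detection mode with threshold control as a function of spatially sampled clutter-level estimates. \emph{RCA Review} 29, 414--464.
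\bibitem[Giri et al.(1963)]{GKS} Giri, N., Kiefer, J. and Stein, C. (1963). Minimax character of Hotelling's $T^2$ test in the simplest case. \emph{Ann. Math. Statist.} 34, 1524--1535.
\bibitem[Glemser and Schwabe(2023)]{GS} Glemser, T. and Schwabe, R. (2023). D-optimal subsampling design for multiple linear regression on massive data. arXiv:2307.02236.
\bibitem[Hansen(1973)]{Hansen} Hansen, V. G. (1973). Constant false alarm rate processing in search radars. In \emph{Radar: Present and Future}, IEE Conference Publication 105.
\bibitem[Indyk et al.(2018)]{IMOR} Indyk, P., Mahabadi, S., Oveis Gharan, S. and Rezaei, A. (2018). Composable core-sets for determinant maximization problems via spectral spanners. arXiv:1807.11648.
\bibitem[James and Stein(1961)]{JS} James, W. and Stein, C. (1961). Estimation with quadratic loss. \emph{Proc. Fourth Berkeley Symp.} 1, 361--379.
\bibitem[Mahabadi and Vuong(2022)]{MV} Mahabadi, S. and Vuong, T.-D. (2022). Composable coresets for constrained determinant maximization and beyond. arXiv:2211.00289.
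\bibitem[Muirhead(1982)]{Muirhead} Muirhead, R. J. (1982). \emph{Aspects of Multivariate Statistical Theory}. Wiley.
\bibitem[Pronzato and Wang(2021)]{PW} Pronzato, L. and Wang, H. (2021). Sequential online subsampling for thinning experimental designs. \emph{J. Statist. Plann. Inference} 212, 169--193.
\bibitem[Shang and Cheng(2017)]{SC} Shang, Z. and Cheng, G. (2017). Computational limits of a distributed algorithm for smoothing spline. \emph{J. Mach. Learn. Res.} 18.
\bibitem[Vovk(2025)]{Vovk} Vovk, V. (2025). Universality of conformal prediction under the assumption of randomness. arXiv:2502.19254.
\bibitem[Wang(2019)]{Wang} Wang, H. (2019). Divide-and-conquer information-based optimal subdata selection algorithm. arXiv:1905.09948.
\bibitem[Wang et al.(2019)]{WYS} Wang, H., Yang, M. and Stufken, J. (2019). Information-based optimal subdata selection for big data linear regression. \emph{J. Amer. Statist. Assoc.} 114, 393--405.
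\bibitem[Wilks(1963)]{Wilks} Wilks, S. S. (1963). Multivariate statistical outliers. \emph{Sankhy\=a A} 25, 407--426.
\bibitem[Yang et al.(2026)]{Yang} Yang, M., Zheng, W., Stufken, J., Chang, M.-C., Tian, T. and Wang, X. (2026). Nearly optimal subdata selection. arXiv:2604.23930.
\bibitem[Yu and Wang(2022)]{YW} Yu, J. and Wang, H. (2022). Subdata selection algorithm for linear model discrimination. \emph{Statist. Papers} 63, 1883--1906.
\bibitem[Yu et al.(2022)]{YWAZ} Yu, J., Wang, H., Ai, M. and Zhang, H. (2022). Optimal distributed subsampling for maximum quasi-likelihood estimators with massive data. \emph{J. Amer. Statist. Assoc.} 117, 265--276.
\end{thebibliography}
\end{document}
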